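\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\d{\mathrm{d}}
\def\M{\mathcal{M}}
\def\U{\mathcal{U}}
\def\Ub{\overline{U}}

\title[Can Vaccination Backfire?]{Can Vaccination Backfire in a SIRS Epidemic Model?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
When immunity wanes, vaccination may postpone an epidemic wave and make it larger. We ask whether it can thereby raise the cost of the disease in the deterministic SIRS model with constant coefficients. It cannot if the cost is proportional to prevalence and time is weighted by a convex integrable function, such as an exponential discount factor. In that case, for all parameters and initial states, no policy produces a larger burden than not vaccinating, and a free vaccine should always be used at full capacity. Compared with no vaccination, the weighted infectious time saved is at most $2/(\gamma+\eta)$ times the weighted number of doses, where $\gamma$ and $\eta$ are the recovery and waning rates, and the constant $2$ is sharp. On the other hand, vaccination does backfire for suitable parameters under the weights $(T-t)^\theta$ on $[0,T]$ with $0\le\theta<1$, and, for a suitable population size, under every non-affine $C^2$ cost of the number of infected. For the quadratic cost of Federico, Ferrari and Torrente, there are parameters and an open set of states on which the minimal cost decreases with the susceptible fraction and every optimal campaign begins with a pause.
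\end{abstract}

\maketitle

{\textbf{Keywords}}: SIRS model; optimal vaccination; waning immunity; comparison theorem; Li\'enard equation; conjugate points.

\smallskip

{\textbf{MSC2020 subject classification}}: 92D30, 49K15, 34C10, 93C15.

\smallskip

{\textbf{JEL classification}}: C61, I12, I18.

\section{Introduction}

Against a disease that leaves only temporary immunity, a vaccination campaign acts on a whole sequence of waves. A dose given today prevents infections, but it also prevents the immunity that those infections would have produced. Susceptible individuals then accumulate for longer, and the next wave can be larger than it would have been. The quiet period and the resurgence that follow mass vaccination were described in \cite{MA}. For temporary controls that do not immunize, it is shown in \cite{HOL} that the rebound can even raise the cumulative number of cases above its uncontrolled value.

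With permanent immunity the situation is well understood. The structure of optimal campaigns in the SIR model goes back to \cite{MW} and \cite{Be}. The work closest to ours is \cite{PD}, where vaccinating at maximal effort is proved to minimize infections and deaths in multi-group SIR models without waning. Even there the objective matters, since delaying vaccination can shorten the time to eradication (see \cite{Bo} and the recent \cite{PJK}). For models with waning immunity, \cite{Do} studies the least vaccination effort that prevents seasonal outbreaks, and \cite{AP} finds that the optimal policy leads to an endemic steady state. Federico, Ferrari and Torrente \cite{FFT} treat the discounted SIRS vaccination problem by dynamic programming. Their planner seeks to reduce the susceptible fraction $s$, and their feedback rule for quadratic costs stops vaccinating where the derivative in $s$ of the minimal cost is nonpositive. They do not examine the sign of this derivative.

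In this paper we ask whether reducing the susceptible fraction is always beneficial in the model of \cite{FFT}. Can a vaccination policy increase the discounted cost of infections? Should a planner who has a free vaccine always use it at full capacity? The SIRS flow may spiral around its endemic equilibrium, so the prevalence curves $I(\cdot)$ of two policies can cross infinitely often, and no pointwise comparison is available.

We show that an order appears after two integrations in time. Under any constant vaccination rate, for all parameters, all initial states and all $T>0$,
\begin{equation}\label{eq:intro}
\frac{\partial}{\partial s}\int_0^T(T-t)I(t)\,\d t>0 .
\end{equation}
Without vaccination, the left-hand side is also at most $2T/(\gamma+\eta)$, where $\gamma$ and $\eta$ are the recovery and waning rates (Theorem \ref{thm:main}). It follows that, for every convex integrable weight on time, the weighted prevalence under an arbitrary policy lies between its values under full vaccination and under none (Theorem \ref{thm:comparison}). This solves the planner's problem explicitly, at every positive discount rate, when the vaccine is free and the cost of infections is linear. To our knowledge, no such comparison was available for the SIRS model.

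We then show that these statements are sharp, by letting immunity wane slowly. The constant $2$ cannot be lowered, and \eqref{eq:intro} fails if $T-t$ is replaced by $(T-t)^\theta$ for any $\theta\in[0,1)$ (Theorem \ref{thm:sharp}). Moreover, every non-affine $C^2$ cost of the number of infected makes vaccination harmful for some parameters and population size (Theorem \ref{thm:nonlinear}). In particular, for suitable parameters the no-vaccination branch of the feedback rule of \cite{FFT} is active on an open set.

The difficulty in proving \eqref{eq:intro} is that a small change of $s$ shifts the dates of all later waves, and these shifts accumulate. We write the model as a Li\'enard equation, cut each orbit at the times when prevalence equals its endemic value, and argue by induction over the resulting arcs. The time shift produced by a wave is paid for by the length of the trough that follows it. The tools used on a single arc are classical: Sturm comparison \cite[Chapter XI]{Ha}, Sonin's energy function \cite[Section 7.31]{Sz}, and the ratio of potential to force, familiar from the study of period functions \cite{Ch}. Ranking cost streams by repeated integration is known in economics as time dominance \cite{Ek}, and the weakly damped limit behind our examples is of the kind used in \cite{SS}.

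Section \ref{sec:setting} sets up the problem. Section \ref{sec:solution} proves the comparison theorems, Section \ref{sec:case} gives the examples, and Section \ref{sec:concl} concludes. The estimates on a single arc are proved in the Appendix.

\section{Problem Formulation}\label{sec:setting}

\subsection{The Controlled SIRS Model}
Let $\beta,\gamma,\eta>0$ be the rates of transmission, recovery and loss of immunity, and let $\Ub>0$ be the vaccination capacity. A policy is an element of the set $\U$ of measurable functions $u:[0,\infty)\to[0,\Ub]$. As in \cite{FFT}, the susceptible and infected fractions obey
\begin{equation}\label{eq:SIRS}
S'=-\beta SI-uS+\eta(1-S-I),\qquad I'=\beta SI-\gamma I,
\end{equation}
with initial state $x=(s,i)$ in
$$\M:=\{(s,i):\ s>0,\ i>0,\ s+i<1\}.$$
The solution $X^{x,u}=(S^{x,u},I^{x,u})$ stays in $\M$ for all $t\ge0$ \cite[Lemma A.1]{FFT}. Doses are given at the rate $uS$. We identify a number $v\geq0$ with the constant policy $u\equiv v$. A prime denotes the time derivative unless it is applied to a named function of another variable.

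\subsection{The Planner's Problem and the Burden of the Disease}
Given a discount rate $r>0$ and a bounded running cost $C$, the planner's cost and minimal cost are
\begin{equation}\label{eq:V}
J(x;u):=\int_0^\infty e^{-rt}C\big(X^{x,u}(t),u(t)\big)\,\d t,\qquad V(x):=\inf_{u\in\U}J(x;u).
\end{equation}
The case study of \cite{FFT} takes $C(s,i,u)=\frac12(ai^2+b(us)^2)$ with $a,b>0$. Unlike \cite{FFT}, we do not require strict convexity in $u$, because we want to allow a free vaccine.

By a \emph{convex weight} we mean a continuous, convex, integrable function $\rho:[0,\infty)\to[0,\infty)$. Examples are $e^{-rt}$, $(1+t)^{-2}$ and $(T-t)^+$. Such a function decreases to zero and satisfies
\begin{equation}\label{eq:mixture}
\rho(t)=\int_{(0,\infty)}(T-t)^+\,\rho''(\d T),
\end{equation}
where $\rho''$ is a nonnegative measure. The \emph{burden} of the disease under the policy $u$ is
$$B_\rho(x;u):=\int_0^\infty\rho(t)I^{x,u}(t)\,\d t .$$
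In view of \eqref{eq:mixture}, the basic object is the smooth function
\begin{equation}\label{eq:Phi}
\Phi_v(T,x):=\int_0^T(T-t)I^{x,v}(t)\,\d t,\qquad v\ge0\ \text{constant}.
\end{equation}

\section{The Comparison Theorem and the Solution for a Free Vaccine}\label{sec:solution}

Fix a constant rate $v\ge0$ and put
$$k:=\gamma+\eta,\qquad \mu:=\eta+v,\qquad \alpha:=\frac{\eta\beta-\mu\gamma}{k},\qquad c:=\mu+\alpha .$$
Along the solution $X^{x,v}$ define
$$z:=\beta S-\gamma,\quad j:=\beta I,\quad q:=\mu+j,\quad g:=k(j-\alpha),\quad E(t):=e^{-\int_0^tq}.$$
We write $z_0$ for $z(0)$, and similarly for the other state variables. Then $z>-k$, and \eqref{eq:SIRS} becomes
\begin{equation}\label{eq:zj}
j'=zj,\qquad z'=k\alpha-\mu z-j(z+k)=-g-qz .
\end{equation}
In particular $(z/E)'=-g/E$, and the region $\{z\le k\alpha/\mu\}=\{S\le\eta/(\eta+v)\}$ is forward invariant.

Let $\xi:=\partial\log j/\partial z_0$, the derivative being taken at fixed $j_0$, and let $p:=\xi'+q\xi$. Differentiating \eqref{eq:zj} gives
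\begin{equation}\label{eq:lin}
\xi'=p-q\xi,\qquad p'=-kj\xi,\qquad \xi(0)=0,\quad p(0)=1,
\end{equation}
so that $\mathcal{L}\xi:=\xi''+q\xi'+j(z+k)\xi=0$. Since $\partial_sI=j\xi$, the functions
\begin{equation}\label{eq:D}
n(t):=1-p(t)=k\int_0^tj\xi,\qquad D(t):=\int_0^tn=t-\xi(t)-\int_0^tq\xi
\end{equation}
satisfy $n'=k\,\partial_sI$ and $D(t)=k\,\partial_s\Phi_v(t,x)$. The pair $(z,-g)$ solves the same linear system as $(\xi,p)$. Liouville's formula and a direct computation give
\begin{equation}\label{eq:wronskian}
zp+g\xi=z_0E,
\end{equation}
\begin{equation}\label{eq:sonin}
(p^2+kj\xi^2)'=kj(z-2q)\xi^2 .
\end{equation}

Suppose now that $\alpha>0$, so that $(z,j)=(0,\alpha)$ is the endemic equilibrium. Set
$$y:=\log(j/\alpha),\quad H(y):=e^y-1-y,\quad G:=k\alpha H(y),\quad F:=\mu y+\alpha(e^y-1),$$
$$w:=z+F,\qquad A:=\sqrt{z^2+2G}.$$
Then $y'=z$, $G'=gz$, $F'=qz$, and
\begin{equation}\label{eq:energy}
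w'=-g,\qquad (A^2)'=-2qz^2,\qquad (w^2+2G)'=-2gF\le0 .
\end{equation}
Thus $A$ is nonincreasing and $A/E$ is nondecreasing. We shall use three consequences:
\begin{align}
&|z_0|E(t)\le A(t)&&\text{for all }t\ge0;\label{eq:EA}\\
&|w(t)|\le|w(t_0)|=|z(t_0)|&&\text{if }y(t_0)=0\text{ and }t\ge t_0;\label{eq:nested}\\
&k\alpha t\ge 2w(t)^+&&\text{if }y_0=0\text{ and }z_0<0.\label{eq:slow}
\end{align}
For the last one, note that $w'<k\alpha$ gives $k\alpha t\ge w(t)+|z_0|$, and use \eqref{eq:nested}.

If the initial state is not the equilibrium, all zeros of $y$ are simple. Let $L\in(0,\infty]$ be the first positive one. We call the set of finite times in $[0,L]$ the \emph{first arc}. It is an \emph{upper arc} if $y>0$ on $(0,L)$, and a \emph{lower arc} if $y<0$ there. When $\alpha\le0$ we put $L:=\infty$. In every case $g$ does not vanish on $(0,L)$. A positive zero of $\xi$ on the first arc is called a \emph{conjugate time}.

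\begin{lemma}\label{lem:basic}
Suppose that the initial state is not an equilibrium. On the first arc the following hold.
\begin{itemize}
\item[(a)] There is at most one conjugate time $t_c$. If it exists, then $z_0\neq0$, and $z$ has exactly one zero $t_m$, which lies in $(0,t_c)$ and at which $z$ changes sign.
\item[(b)] Up to $t_c$, or on the whole arc if there is no conjugate time, $0\le\xi(t)\le t$ and $D(t)\le t-\xi(t)$.
\item[(c)] For $t\ge t_c$ we have $\xi(t)\le0$, $p(t)<0$, and
\begin{equation}\label{eq:after}
D(t)+\xi(t)=D(t_c)+\int_{t_c}^t(1+q|\xi|).
\end{equation}
\item[(d)] $D(t)>0$ for $t>0$.
\end{itemize}
\end{lemma}

\begin{proof}
The function $z/E$ is strictly monotone on the arc, so $z$ has at most one zero there. If $z_0=0$, then $\xi$ is a nonzero multiple of $z$ and there is no conjugate time. Otherwise $\xi$ and $z$ are independent solutions of $\mathcal{L}\phi=0$, and Sturm's separation theorem gives (a).

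While $\xi>0$, the function $p$ decreases strictly from $1$. This and \eqref{eq:D} give (b). The zero $t_c$ is simple, so $\xi<0$ after it. If $t_c$ exists, $g$ has the sign of $z_0$ on $(0,L)$, because $z/E$ moves from $z_0$ towards $0$. Hence for $t\ge t_c$ the quantity $zp=z_0E-g\xi$ has the sign of $z_0$, whereas $z$ has the opposite sign. So $p<0$. Formula \eqref{eq:after} follows from \eqref{eq:D}. We have shown that $p<1$ at all positive times of the arc, which gives (d).
\end{proof}

The next proposition controls what happens after a conjugate time. It uses the specific form of the nonlinearity, and is proved in the Appendix.

\begin{proposition}\label{prop:arcs}
Let $\alpha>0$, and suppose that the first arc has a conjugate time.
\begin{itemize}
\item[(a)] If it is a lower arc, then $c>k$, and $p\ge-1$ on the arc.
\item[(b)] If it is an upper arc and $z_0\le k\alpha/\mu$, then $D(t)\le2t$ on the arc.
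\item[(c)] If it is an upper arc with $L<\infty$, and $\sigma:=-z(L)$, then
$$D(L)+\Big(1+\frac{\bar w}{\sigma}\Big)\xi(L)>-\frac{2\bar w}{k\alpha}\qquad\text{for }0\le\bar w\le\min\{\sigma,k\alpha/\mu\}.$$
\end{itemize}
\end{proposition}

We can now prove the central estimate.

\begin{theorem}[Sensitivity of the twice integrated prevalence]\label{thm:main}
Let $\beta,\gamma,\eta>0$, $v\ge0$, $x=(s,i)\in\M$ and $T>0$. Then
$$\partial_s\Phi_v(T,x)>0.$$
If $s\le\eta/(\eta+v)$, which always holds for $v=0$, then also
$$\partial_s\Phi_v(T,x)\le\frac{2T}{\gamma+\eta}.$$
\end{theorem}

\begin{proof}
We must show that $D(t)>0$ for $t>0$, and that $D(t)\le2t$ when $z_0\le k\alpha/\mu$.

If $\alpha\le0$, the first arc is $[0,\infty)$ and Lemma \ref{lem:basic}(d) gives $D>0$. If in addition $z_0\le k\alpha/\mu\le0$, then $z<0$ for $t>0$, so there is no conjugate time and $D(t)\le t$. If $\alpha>0$ and $x$ is the equilibrium, \eqref{eq:sonin} gives $|p(t)|<1$ for $t>0$, and both claims follow.

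Let then $\alpha>0$. For all initial states other than the equilibrium and all $t>0$ we prove, by induction on the number of zeros of $y$ in $(0,t)$, that
\begin{align}
&D(t)>0,\tag{H1}\\
&D(t)\le2t&&\text{if }z_0\le k\alpha/\mu,\tag{H2}\\
&D(t)\le2t-\frac{2w(t)^+}{k\alpha}&&\text{if }y_0=0\text{ and }z_0<0.\tag{H3}
\end{align}

\emph{Step 1: the first arc.} Let $t\le L$. Then (H1) is Lemma \ref{lem:basic}(d). If there is no conjugate time, or if $t\le t_c$, then $D(t)\le t$. This gives (H2) and, by \eqref{eq:slow}, (H3). For $t\ge t_c$, (H2) follows from Proposition \ref{prop:arcs}(a),(b).

It remains to prove (H3) for $t\ge t_c$. The arc is then a lower one, so $q\ge cj/\alpha$ on it. Using $n(t_c)>1$ and $c>k>|z_0|$, we get
$$t_c\ge t_c-D(t_c)=\int_0^{t_c}q\xi\ge\frac{c\,n(t_c)}{k\alpha}\ge\frac{|z_0|}{k\alpha}.$$
Since $D'=1-p\le2$ on the arc, it follows that
\begin{equation}\label{eq:lowerconj}
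D(t)\le2t-t_c-\big(t_c-D(t_c)\big)\le2t-\frac{2|z_0|}{k\alpha},\qquad t_c\le t\le L.
\end{equation}
By \eqref{eq:nested}, this implies (H3).

\smallskip
\emph{Step 2: a recursion.} Let $t>L$ and $\tau:=t-L$. Denote by $\xi_1,p_1,D_1$ the functions \eqref{eq:lin}--\eqref{eq:D} for the initial state $X^{x,v}(L)$. The induction hypothesis applies to $D_1(\tau)$. Put
$$\kappa:=-p(L)=-\frac{z_0E(L)}{z(L)},\qquad \vartheta:=1-\frac{w(t)}{w(L)} .$$
Here we used \eqref{eq:wronskian} and $g(L)=0$. By \eqref{eq:EA} and \eqref{eq:nested}, $|\kappa|\le1$ and $0\le\vartheta\le2$. Comparing values at time $L$, we see that on $[L,\infty)$
$$(\xi,p)=\frac{\xi(L)}{w(L)}\,(z,-g)-\kappa\,(\xi_1,p_1)(\cdot-L).$$
We integrate the second component and use $w'=-g$ to obtain
\begin{equation}\label{eq:recursion}
D(t)=\Gamma+\Delta,\qquad \Gamma:=D(L)+\vartheta\xi(L),\qquad \Delta:=\tau+\kappa\big(\tau-D_1(\tau)\big).
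\end{equation}

\emph{Step 3: the upper bounds.} Assume $z_0\le k\alpha/\mu$. Then $z(L)\le k\alpha/\mu$, so $0<D_1(\tau)\le2\tau$ and $\Delta\le2\tau$. If the first arc has a conjugate time, then $\Gamma\le D(L)\le2L$. If it has none, Lemma \ref{lem:basic}(b) gives $\Gamma\le L+(\vartheta-1)\xi(L)\le2L$. This proves (H2).

For (H3) we may assume $w(t)>0$. The first arc is a lower one, so $0<w(t)\le w(L)\le|z_0|$ and $\vartheta<1$. If there is a conjugate time, \eqref{eq:lowerconj} gives $\Gamma\le2L-2w(t)/(k\alpha)$. If there is none, then $\Gamma\le L$, and the same bound follows from \eqref{eq:slow} at time $L$. Adding $\Delta\le2\tau$ proves (H3).

\smallskip
\emph{Step 4: the lower bound.} If $\kappa\le0$, there is no conjugate time, by Lemma \ref{lem:basic}(c). Hence $\Gamma\ge D(L)>0$, and $\Delta=(1+\kappa)\tau+|\kappa|D_1(\tau)\ge0$.

Let $\kappa>0$. Then $z$ vanishes on the first arc, so $z(L)\le k\alpha/\mu$ by invariance. Thus (H2) applies to $D_1$ and gives $\Delta\ge(1-\kappa)\tau\ge0$. If there is no conjugate time, again $\Gamma>0$. If there is one and the arc is a lower one, then $p\ge-1$ and \eqref{eq:lin} give $|\xi(L)|\le L-t_c$. By \eqref{eq:after}, $\Gamma\ge D(L)+2\xi(L)\ge D(t_c)>0$.

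There remains an upper arc with a conjugate time. Put $\sigma:=-w(L)>0$ and $\bar w:=w(t)^+\le\sigma$. On the lower arc that starts at $L$ we have $w\le z\le k\alpha/\mu$, and by \eqref{eq:nested} the bound $w\le k\alpha/\mu$ persists after that arc. Hence $\bar w\le k\alpha/\mu$. Since $\vartheta\le1+\bar w/\sigma$ and $\xi(L)\le0$, Proposition \ref{prop:arcs}(c) gives $\Gamma>-2\bar w/(k\alpha)$. On the other hand, (H3) and \eqref{eq:slow}, applied from time $L$, give
$$\Delta\ge(1-\kappa)\tau+\frac{2\kappa\bar w}{k\alpha}\ge\frac{2\bar w}{k\alpha}.$$
Therefore $D(t)=\Gamma+\Delta>0$.
\end{proof}

Although Theorem \ref{thm:main} concerns constant rates, it compares them with arbitrary policies.

\begin{theorem}[Comparison Theorem]\label{thm:comparison}
Let $\beta,\gamma,\eta,\Ub>0$, $x\in\M$, $u\in\U$, and let $\rho$ be a convex weight. Then
\begin{equation}\label{eq:sandwich}
B_\rho(x;\Ub)\le B_\rho(x;u)\le B_\rho(x;0).
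\end{equation}
The first inequality is strict unless $u=\Ub$ a.e.\ on $\{\rho>0\}$, and the second is strict unless $u=0$ a.e.\ on $\{\rho>0\}$. Moreover,
\begin{equation}\label{eq:two}
B_\rho(x;0)-B_\rho(x;u)\le\frac{2}{\gamma+\eta}\int_0^\infty\rho(t)u(t)S^{x,u}(t)\,\d t .
\end{equation}
\end{theorem}

\begin{proof}
Fix $T>0$ and a constant $v$. The function
$$t\mapsto\int_0^t(T-\tau)I^{x,u}(\tau)\,\d\tau+\Phi_v\big(T-t,X^{x,u}(t)\big)$$
is Lipschitz on $[0,T]$. By the flow property its derivative would vanish if the state moved with the rate $v$. The vector fields for $u(t)$ and $v$ differ by $((v-u(t))S,0)$. Therefore
$$\int_0^T(T-t)\big(I^{x,u}-I^{x,v}\big)(t)\,\d t=\int_0^T\big(v-u(t)\big)S^{x,u}(t)\,\partial_s\Phi_v\big(T-t,X^{x,u}(t)\big)\,\d t .$$
Take $v=\Ub$ and $v=0$, apply Theorem \ref{thm:main}, and integrate in $T$ against $\rho''$. By \eqref{eq:mixture} and Tonelli's theorem we obtain \eqref{eq:sandwich} and \eqref{eq:two}. The claims on strictness follow because $\rho''((t,\infty))>0$ whenever $\rho(t)>0$.
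\end{proof}

Taking $\rho(t)=e^{-rt}$ solves \eqref{eq:V} in two cases.

\begin{corollary}\label{cor:planner}
Let $\beta,\gamma,\eta,\Ub,r,a>0$ and $x\in\M$.
\begin{itemize}
\item[(a)] If $C(s,i,u)=ai$, then $u\equiv\Ub$ is the unique optimal policy, up to null sets.
\item[(b)] If $C(s,i,0)=ai$ and $C(s,i,u)\ge ai+\frac{2a}{\gamma+\eta}\,us$ for all $(s,i,u)$, then $u\equiv0$ is optimal.
\end{itemize}
\end{corollary}

\begin{remark}\upshape
(i) Integration by parts gives $\int_0^\infty e^{-rt}\beta SI\,\d t=(r+\gamma)\int_0^\infty e^{-rt}I\,\d t-i$. Hence \eqref{eq:sandwich} also holds for the exponentially discounted number of new infections.

(ii) The proofs use only \eqref{eq:zj} with $k,\mu>0$ and $z>-k$. They therefore cover the model with deaths and susceptible births at a common rate $\nu>0$, including the endemic SIR model $\eta=0$. There one takes $z=\beta S-\gamma-\nu$, $k=\gamma+\eta+\nu$ and $\mu=\eta+\nu+v$, and the constant in \eqref{eq:two} becomes $2/k$.
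\end{remark}

\section{A Case Study with Slowly Waning Immunity}\label{sec:case}

In this section $\beta>\gamma>0$ are fixed, $v=0$, and $\eta$ is small. Put $\omega:=\sqrt{k\alpha}=\sqrt{\eta(\beta-\gamma)}$, and note that $c=O(\eta)$. For a fixed $\sigma\in\mathbb{R}$ and small $\eta$, the point
$$x_\sigma:=\Big(\frac{\gamma+\omega\sigma}{\beta},\frac{\alpha}{\beta}\Big)$$
belongs to $\M$ and corresponds to $y_0=0$, $w_0=\omega\sigma$. The value $\sigma=0$ gives the endemic equilibrium $x_*$. By \eqref{eq:energy} and LaSalle's principle, the uncontrolled orbit of $x_\sigma$ converges to $x_*$. The convergence is exponential, since the linearization at $x_*$ has trace $-c<0$ and determinant $k\alpha>0$.

\subsection{Variation of the weight}

\begin{theorem}\label{thm:sharp}
Fix $\beta>\gamma>0$.
\begin{itemize}
\item[(a)] Over $\eta>0$, $x\in\M$ and $T>0$, the ratio $(\gamma+\eta)\partial_s\Phi_0(T,x)/T$ has infimum $0$ and supremum $2$. The constant $2$ in \eqref{eq:two} cannot be lowered.
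\item[(b)] For every $\theta\in[0,1)$ and $\Ub>0$ there are $\eta,T>0$, $x\in\M$ and $u\in\U$ such that
$$\int_0^T(T-t)^\theta I^{x,u}(t)\,\d t>\int_0^T(T-t)^\theta I^{x,0}(t)\,\d t .$$
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: the conservative limit.} Start from $x_\sigma$ with $\sigma>0$. As $\eta\to0$, $F/\omega\to0$ locally in $C^1$ as a function of $y$. Hence $y(t/\omega)$ and $w(t/\omega)/\omega$ converge, locally uniformly in $t$ and together with their derivatives in $\sigma$, to the solution of
$$Y'=W,\qquad W'=1-e^Y,\qquad Y(0)=0,\quad W(0)=\sigma .$$
This solution conserves $W^2/2+H(Y)$ and is periodic, with a period $P(\sigma)$ that is smooth in $\sigma$. As $W$ rises from $-\sigma$ to $\sigma$ at speed less than $1$, we have $P(\sigma)\ge2\sigma$. So $\lambda:=P'(\sigma)/P(\sigma)$ satisfies $\limsup_{\sigma\to\infty}\sigma\lambda\ge1$. Writing $(Y,W)$ as a $1$-periodic function of $t/P(\sigma)$ that depends smoothly on $\sigma$, we find, as $t\to\infty$,
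$$\partial_\sigma Y=-\lambda tW+O(1),\qquad \partial_\sigma W=-\lambda tW'+O(1).$$
Since $p=\partial w/\partial z_0$, the function $n(t/\omega)$ converges locally uniformly to
$$n_*(t):=1-\partial_\sigma W(t)=\lambda tW'(t)+O(1).$$

We also recall the effect of a short pulse $u=\Ub\mathbf{1}_{[0,h]}$. By differentiability of the flow, for any bounded $\rho$,
\begin{equation}\label{eq:needle}
\int_0^T\rho\,(I^{x,u}-I^{x,0})=-h\Ub s\,\partial_s\!\int_0^T\rho\,I^{x,0}+o(h)\qquad(h\to0).
\end{equation}

\emph{Step 2: proof of (a).} For $T=t/\omega$, the ratio in question is $D(T)/T$. As $\eta\to0$ it tends to
$$1-\frac{\partial_\sigma Y(t)}{t}=1+\lambda W(t)+O(1/t).$$
The upper and lower limits of this expression as $t\to\infty$ are $1\pm\sigma|\lambda|$. Letting $\sigma\to\infty$ and recalling Theorem \ref{thm:main}, we get the first claim. The second follows from \eqref{eq:needle} with $\rho(t)=(T-t)^+$.

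\smallskip
\emph{Step 3: proof of (b).} Choose $\sigma$ with $\lambda>0$. By \eqref{eq:needle}, it suffices to make $\int_0^T(T-t)^\theta n'(t)\,\d t$ negative. This integral equals $n(T)$ if $\theta=0$, and $\theta\int_0^T\tau^{\theta-1}n(T-\tau)\,\d\tau$ if $\theta>0$. After rescaling time, it is enough to do so with $n_*$ in place of $n$. For $\theta=0$ this is possible because $W'$ is periodic and takes negative values.

For $0<\theta<1$, let $Q(T):=\int_0^\infty\tau^{\theta-1}W'(T-\tau)\,\d\tau$. Since $W$ is bounded, integration by parts shows that this integral converges uniformly in $T$, that its part over $[T,\infty)$ is $O(T^{\theta-1})$, and that $\int_0^T\tau^\theta W'(T-\tau)\,\d\tau=O(T^\theta)$. Consequently
$$\int_0^T\tau^{\theta-1}n_*(T-\tau)\,\d\tau=\lambda TQ(T)+O(T^\theta).$$
The function $Q$ is continuous and periodic, with mean zero. Its Fourier coefficient at a frequency $\nu\ne0$ is that of $W'$ multiplied by $\int_0^\infty\tau^{\theta-1}e^{-\mathrm{i}\nu\tau}\d\tau$, a nonzero multiple of $|\nu|^{-\theta}$. So $Q\not\equiv0$, and $Q$ takes a negative value. The right-hand side is therefore negative for suitable large $T$.
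\end{proof}

\subsection{Variation of the cost of infections}

We return to exponential discounting. The cost now depends on the number $Ni$ of infected individuals in a population of size $N$.

\begin{theorem}\label{thm:nonlinear}
Fix $\beta>\gamma>0$ and $b\ge0$. Let $f$ be continuous on $[0,\infty)$, of class $C^2$ on $(0,\infty)$, and not affine. Then there are $N,\eta,r,\Ub,h>0$ and an open ball $\mathcal{O}\subset\M$ such that, for
$$C(s,i,u)=f(Ni)+\tfrac b2(us)^2,$$
the following hold.
\begin{itemize}
\item[(a)] $V$ is strictly decreasing in $s$ on $\mathcal{O}$.
\item[(b)] If $x\in\mathcal{O}$ and $u\in\U$ is not a.e.\ zero on $[0,h]$, then $J(x;u\mathbf{1}_{(h,\infty)})<J(x;u)$. In particular, every optimal policy vanishes a.e.\ on $[0,h]$.
\end{itemize}
If $f$ is a positive multiple of a power with positive exponent different from $1$, one can take $N=1$. This covers the quadratic cost of \cite{FFT} for all $a,b>0$.
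\end{theorem}

\begin{proof}
\emph{Step 1: the uncontrolled cost.} Choose $m>0$ with $f''(m)\ne0$, and let $\varepsilon\in\{-1,1\}$ be the sign of $f''(m)$. There are $\delta\in(0,1]$ and $c_1>0$ such that
$$\varepsilon\big[f(me^y)-f(m)-mf'(m)(e^y-1)\big]\ge c_1y^2,\qquad|y|\le\delta .$$
Put $N:=m\beta/\alpha$, so that $NI=me^y$. Let $\sigma>0$ satisfy $\sigma^2/2=H(-\delta)\le H(\delta)$, and consider the uncontrolled orbit of $x_{-\varepsilon\sigma}$. By \eqref{eq:energy} it satisfies $|y|\le\delta$ and
$$\int_0^\infty(e^y-1)\,\d t=-\frac{\varepsilon\sigma}{\omega},\qquad \frac{\omega^2\sigma^2}{2}=\int_0^\infty gF\,\d t\le e^2\omega^2c\int_0^\infty y^2\,\d t .$$
Hence
$$\varepsilon\int_0^\infty\big(f(NI)-f(m)\big)\,\d t\ge\frac{c_1\sigma^2}{2e^2c}-\frac{m|f'(m)|\sigma}{\omega}.$$
Since $c/\omega\to0$, we can fix $\eta$ so that the right-hand side is positive. By dominated convergence, we can then fix $r>0$ so that $\varepsilon\big(J(x_{-\varepsilon\sigma};0)-J(x_*;0)\big)>0$.

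For either sign of $\varepsilon$, the point with the smaller $s$ has the larger cost. The function $J(\cdot;0)$ is $C^1$ near the segment joining the two points, by the first paragraph of Step 2, which applies at each point of that segment. So the segment contains a point $\bar x$ with $\partial_sJ(\bar x;0)<0$. If $f$ is a power, changing $N$ multiplies $J(\cdot;0)$ by a positive constant, and we may now reset $N=1$.

\smallskip
\emph{Step 2: small capacity.} By Lyapunov's theorem, there is a scalar product for which the Jacobian matrix of the uncontrolled vector field at $x_*$ has negative definite symmetric part. The same holds for the controlled field on a small closed ball $\mathcal{B}\subset\M$ around $x_*$ for this scalar product, provided $\Ub$ is small. After decreasing $\Ub$, the ball $\mathcal{B}$ is invariant under all policies. For $x$ near $\bar x$ and small $\Ub$, every controlled orbit enters $\mathcal{B}$ by a fixed time. These orbits therefore stay in a fixed compact subset of $\M$, and their derivatives in $x$ are bounded uniformly in $t$ and $u$. By dominated convergence, $J(\cdot;u)$ is $C^1$ near $\bar x$, and
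$$\sup_{u\in\U}\big|\partial_sJ(x;u)-\partial_sJ(\bar x;0)\big|\to0\qquad\text{as }x\to\bar x,\ \Ub\to0 .$$

We can thus fix $\Ub,c_2>0$ and a ball $\mathcal{O}'$ around $\bar x$ on which $\partial_sJ(\cdot;u)\le-c_2$ for all $u\in\U$. Integrating in $s$ and taking the infimum over $u$ gives (a) on $\mathcal{O}'$. Choose a smaller ball $\mathcal{O}$ and $h>0$ such that all controlled orbits from $\mathcal{O}$ stay in $\mathcal{O}'$ during $[0,h]$. For $\lambda\in[0,1]$, let $u_\lambda$ equal $\lambda u$ on $[0,h]$ and $u$ afterwards, and write $X=(S,I)$ for its orbit. Variation of constants gives
$$\frac{\d}{\d\lambda}J(x;u_\lambda)=\int_0^he^{-rt}\Big[b\lambda u^2S^2-uS\,\partial_sJ\big(X(t);u_\lambda(t+\cdot)\big)\Big]\d t\ge c_2\int_0^he^{-rt}uS\,\d t>0 ,$$
which proves (b).
\end{proof}

\begin{corollary}\label{cor:iff}
Let $f$ be continuous on $[0,\infty)$ and $C^2$ on $(0,\infty)$, and let $C(s,i,u)=f(Ni)$. The following are equivalent, where (b) and (c) are required for all $\beta,\gamma,\eta,r,\Ub,N>0$ and all $x\in\M$:
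\begin{itemize}
\item[(a)] $f$ is affine and nondecreasing;
\item[(b)] $J(x;u)\le J(x;0)$ for every $u\in\U$;
\item[(c)] $u\equiv\Ub$ is optimal.
\end{itemize}
\end{corollary}

\begin{proof}
By Theorem \ref{thm:comparison}, (b) and (c) hold if $f$ is affine and nondecreasing, and both fail if $f$ is affine and strictly decreasing. If $f$ is not affine, both fail by Theorem \ref{thm:nonlinear}(b) with $b=0$, applied to $u=\Ub\mathbf{1}_{[0,h]}$ and to $u\equiv\Ub$.
\end{proof}

\section{Conclusions}\label{sec:concl}

In the SIRS model with constant coefficients, vaccination can increase the infectious time accumulated by a given date, but it never increases the exponentially discounted total. A planner with linear costs of infection should therefore use a free vaccine at full capacity. With nonlinear costs, such as those describing a congested health-care system, there are parameters for which it is better to wait even if the vaccine is free.

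Three questions remain open. First, we have not determined whether $V$ is increasing in $s$ for a linear cost of infections and a general convex cost of vaccination. Second, for $v>0$ we proved the upper bound of Theorem \ref{thm:main} only when $s\le\eta/(\eta+v)$. Third, our argument is planar and autonomous, and it does not tell whether the comparison survives a latent period or seasonal transmission.

\appendix

\section{Technical Results}

We prove Proposition \ref{prop:arcs}. We use the following form of Sturm's comparison principle.

\begin{lemma}\label{lem:sturm}
Let $\mathcal{K}\phi=\phi''+a_1\phi'+a_0\phi$ have continuous coefficients on $[0,t_1]$. Suppose that $\mathcal{K}\psi=0$, $\psi(0)=\psi(t_1)=0$ and $\psi>0$ on $(0,t_1)$. Then every nonnegative $\phi\in C^2([0,t_1])$ satisfies $\mathcal{K}\phi\ge0$ at some point of $(0,t_1)$.
\end{lemma}

\begin{proof}
With $e_1:=\exp\int_0^ta_1$, we have $\int_0^{t_1}e_1\psi\,\mathcal{K}\phi=\phi(0)\psi'(0)-e_1(t_1)\phi(t_1)\psi'(t_1)\ge0$.
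\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:arcs}(a)]
\emph{Step 1.} Put $\ell:=-y\ge0$ and $M_d(\ell):=\int_0^\ell\tau^de^{-\tau}\d\tau$ for $d=0,1,2$. Then $M_1=M_0-\ell e^{-\ell}$. Also $M_2\le\frac23\ell M_1$, as one sees by differentiating and using $M_1\ge\frac12\ell^2e^{-\ell}$. From \eqref{eq:zj},
\begin{equation}\label{eq:Lell}
\mathcal{L}\ell=jz\ell-k\alpha M_1 .
\end{equation}
Let $\Lambda:=\alpha M_2/\ell^2$, which is smooth at $\ell=0$, and $\phi:=\ell\exp\int_0^t\Lambda$. Since $2\Lambda\ell'+\Lambda'\ell=-jz\ell$,
$$e^{-\int_0^t\Lambda}\,\mathcal{L}\phi=\ell\Lambda(\Lambda+q)-k\alpha M_1\le\alpha M_1\Big[\tfrac23(\Lambda+q)-k\Big].$$
Moreover $\Lambda+j\le\alpha(M_1/\ell+e^{-\ell})=\alpha\chi(\ell)$, where $\chi(\ell):=M_0/\ell=\int_0^1e^{-\ell\tau}\d\tau$ is convex and decreasing, with $\chi(0)=1$. Let $\ell_*$ be the minimum of $\ell$ on $[0,t_c]$. Lemma \ref{lem:sturm}, with $\psi=\xi$, gives
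\begin{equation}\label{eq:kbound}
k\le\tfrac23\big(\mu+\alpha\chi(\ell_*)\big)\le\tfrac23c .
\end{equation}
In particular $c>k$.

\smallskip
\emph{Step 2.} By \eqref{eq:lin}, the minimum of $p$ on the arc is $p(t_c)$. Suppose that $p(t_c)<-1$. The function $Z:=z/E$ increases from $z_0\in(-k,0)$, and $p(t_c)=z_0/Z(t_c)$ by \eqref{eq:wronskian}. Therefore $|z|\le|Z|<k$ on $[0,t_c]$. Lemma \ref{lem:sturm} with $\phi=\ell$, together with \eqref{eq:Lell}, gives a point at which $\ell e^{-\ell}>M_1$, that is, $e^\ell<1+2\ell$. Since $e^{4/3}>11/3$, we conclude that $\ell_*<4/3$.

We have $(Z^2)'=-2G'/E^2$, $E\le1$ and $Z(t_m)=0$. The function $G$ increases up to $t_m$ and decreases afterwards. Hence $Z^2\ge2(G(t_m)-G)$ on $[0,t_c]$, and so
$$A(t_m)^2=2G(t_m)\le k^2+2k\alpha H(-\ell_*).$$
On $[t_m,t_c]$ we have $A\le A(t_m)$, so that
$$z\le\frac{z^2+k^2}{2k}\le k+\alpha H(-\ell_*)-\alpha H(y).$$
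By \eqref{eq:kbound},
$$z-2q\le\alpha\Big[\tfrac23\chi(\ell_*)+H(-\ell_*)\Big]-\alpha\big[H(y)+2e^y\big].$$
The first bracket is convex in $\ell_*$. It equals $2/3$ at $0$ and $\frac56+\frac12e^{-4/3}<1$ at $4/3$, so it is less than $1$. The minimum of the second bracket over $y\in\mathbb{R}$ is $\log3>1$. Thus $z<2q$ on $[t_m,t_c]$, and this also holds on $[0,t_m]$, where $z\le0$. Now \eqref{eq:sonin} gives $p(t_c)^2\le1$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:arcs}(b)]
If $2\mu^2\ge k\alpha$, then $z\le k\alpha/\mu\le2q$ at all times. By \eqref{eq:sonin}, $|p|\le1$, and the claim follows. Assume $2\mu^2<k\alpha$. By Lemma \ref{lem:basic}, $z_0>0$, the maximum of $y$ on the arc is attained at $t_m$, and we need only consider a time $t>t_m$. The subscript $m$ denotes values at $t_m$.

\smallskip
\emph{Step 1: a supersolution.} For $y\ge0$ let
$$\zeta(y):=\frac{2G}{g}=2-\frac{2y}{e^y-1}=y+2-y\coth\frac y2,\qquad\zeta(0):=0,$$
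and write $\zeta_y$ for its derivative. The last two expressions show that $0\le\zeta_y\le1$ and $0\le y-\zeta\le y^2/6$. Differentiating $g\zeta=2G$ in $y$ gives $kj\zeta=g(2-\zeta_y)$. Also $(G\zeta)_y\ge2G$, so that
\begin{equation}\label{eq:intG}
\int_0^{y_m}G\,\d y\le\tfrac12G_m\zeta_m .
\end{equation}
Define
$$\Theta:=-\frac{\zeta(y_0)}{z_0}+\int_0^{\,\cdot}(1-\zeta_y),\qquad\phi:=\zeta+z\Theta,\qquad K:=w_0+\frac{2G_0}{z_0},\qquad d:=\mu(y_m-\zeta_m).$$
Then $\phi(0)=0$, $\phi'+q\phi=z+q\zeta-g\Theta$, and $kj\phi=g+(g\Theta)'$. Hence
$$\tilde n:=k\int_0^{\,\cdot}j\phi=K-w+g\Theta,$$
and on the arc
\begin{equation}\label{eq:super}
\phi'+q\phi+\tilde n=K+q\zeta-F=K+(j-\alpha)(1-\zeta_y)-\mu(y-\zeta)\ge K-d .
\end{equation}

Put $\hat\phi:=\phi-(K-d)\xi$ and $\hat n:=\tilde n-(K-d)n$. Both vanish at $0$, and $\hat n'=kj\hat\phi$. Since $\xi'+q\xi+n=1$, \eqref{eq:super} gives $\hat\phi'+q\hat\phi+\hat n\ge0$. Therefore
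$$\Big(\frac{g\hat\phi-z\hat n}{E}\Big)'=\frac gE\,(\hat\phi'+q\hat\phi+\hat n)\ge0,\qquad\text{and then}\qquad\Big(\frac{\hat n}{g}\Big)'=\frac{kj}{g^2}\,(g\hat\phi-z\hat n)\ge0 .$$
The ratio $\hat n/g$ tends to $0$ at time $0$, because $\hat n$ vanishes there to second order and $g$ at most to first order. So $\hat n\ge0$ on the arc. As $\Theta(\tau)\le\tau$ and $w'=-g\le0$, we have $\tilde n(\tau)\le\frac{\d}{\d\tau}[\tau(K-w(\tau))]$. Integrating, we obtain
\begin{equation}\label{eq:Dbound}
(K-d)D(t)\le t\,\big(K-w(t)\big).
\end{equation}
It remains to show that $K>d$ and $K+w(t)\ge2d$.

\smallskip
\emph{Step 2: the loss of amplitude.} By \eqref{eq:energy} and $|z|\le A$,
\begin{equation}\label{eq:loss}
-A'=\frac{qz^2}{A}\ge\mu|z|\frac{z^2}{A^2}=\mu|y'|\Big(1-\frac{2G}{A^2}\Big).
\end{equation}
On $[0,t_m]$ we have $A^2\ge A_m^2=2G_m$. So \eqref{eq:loss} and \eqref{eq:intG} give $A_0-A_m\ge\mu(y_m-y_0-\zeta_m/2)$. Since $K=F_0+A_0^2/z_0\ge\mu y_0+A_0$, we get
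\begin{equation}\label{eq:K}
K\ge A_m+d+\tfrac12\mu\zeta_m>d .
\end{equation}

Next, $w(t)\ge\mu y(t)-A(t)$. If $A(t)^2\ge A_m^2/3$, then \eqref{eq:loss} and \eqref{eq:intG} on $[t_m,t]$ give $A_m-A(t)\ge\mu(y_m-y(t)-3\zeta_m/2)$. Hence
\begin{equation}\label{eq:wlow}
w(t)\ge-A_m+d-\tfrac12\mu\zeta_m .
\end{equation}
If instead $A(t)^2<A_m^2/3$, we use $d^2\le\mu^2y_m^4/36\le k\alpha y_m^4/72$ and $A_m^2=2k\alpha H(y_m)\ge k\alpha y_m^4/12$. They give $d\le A_m/\sqrt6<(1-1/\sqrt3)A_m<A_m-A(t)$, and \eqref{eq:wlow} holds again. Adding \eqref{eq:K} and \eqref{eq:wlow} yields $K+w(t)\ge2d$, and \eqref{eq:Dbound} gives $D(t)\le2t$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:arcs}(c)]
By \eqref{eq:after} and $D(t_c)>0$, it suffices to prove
\begin{equation}\label{eq:goal}
\frac{\bar w}{\sigma}|\xi(L)|\le\int_{t_c}^L(1+q|\xi|)+\frac{2\bar w}{k\alpha}.
\end{equation}

\emph{Case 1: $c^2\le2k\alpha$.} Let $\psi:=kj\xi-zn$. From \eqref{eq:zj} and \eqref{eq:lin}, $\psi'=kj-k\alpha n-q\psi$. Thus $\psi(0)=0$, $\psi'(0)>0$, and a second differentiation gives
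$$\mathcal{K}\psi:=\psi''+(q-z)\psi'+(k\alpha-\mu z)\psi=0 .$$
Put $m:=j-\alpha\ge0$, for which $\mathcal{K}m=-km^2-\mu zm$. With $\nu:=m/j\in[0,1)$, define
$$\Lambda:=\frac{\mu j}{m^2}\int_0^m\frac{\tau^2\,\d\tau}{(\alpha+\tau)^2}=\mu\nu M,\qquad M:=\int_0^1\frac{\tau^2\,\d\tau}{(1-\nu+\nu\tau)^2}\le\frac1{3-2\nu}.$$
The inequality follows from $1-\nu+\nu\tau\ge\tau^\nu$. Differentiating $m^2\Lambda/j$ shows that $2\Lambda m'+m\Lambda'-zm\Lambda=\mu zm$. Hence $\phi:=m\exp\int_0^t\Lambda$ satisfies
$$e^{-\int_0^t\Lambda}\,\mathcal{K}\phi=m\Lambda(\Lambda+q)-km^2=m^2\Big[\mu M+\frac{\mu^2}{\alpha}(1-\nu)M(1+\nu M)-k\Big].$$
Here $M\le1$ and $(1-\nu)M(1+\nu M)\le(1-\nu)(3-\nu)/(3-2\nu)^2\le1/3$. Since $\mu+\mu^2/(3\alpha)<c^2/(2\alpha)\le k$, we get $\mathcal{K}\phi<0$ on $(0,L)$.

By Lemma \ref{lem:sturm}, $\psi$ has no zero in $(0,L]$. The inequality $\psi(L)>0$ reads $k\alpha|\xi(L)|<\sigma n(L)$. Finally $n(L)\le2$, because $|p(L)|\le1$ by \eqref{eq:wronskian} and \eqref{eq:EA}. This proves \eqref{eq:goal}.

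\smallskip
\emph{Case 2: $c^2>2k\alpha$.} On $[t_c,L]$ we have $z<0$. The function $\Theta:=\xi/z$ satisfies $\Theta(t_c)=0$ and $\Theta(L)=|\xi(L)|/\sigma$. By \eqref{eq:wronskian} and \eqref{eq:EA},
$$0<\Theta'=\frac{z_0E}{z^2}\le\frac{A}{z^2}.$$
Since $q|\xi|=-\Theta F'$ and $F$ vanishes at time $L$, integration by parts gives
$$\bar w\,\Theta(L)-\int_{t_c}^Lq|\xi|=\int_{t_c}^L(\bar w-F)\Theta' .$$
It is thus enough to show that $A(\bar w-F)\le z^2$ wherever $F<\bar w$.

We have $\mu\bar w\le k\alpha$ and $\bar w\le\sigma<k$, so $c\bar w<2k\alpha<c^2$. Where $F<\bar w$, it follows that $cy\le F<c$, and hence $y<1$. There $H(y)\le y^2$, and so $2G\le2k\alpha y^2\le c^2y^2\le F^2$. Using $F<\bar w\le\sigma=A(L)\le A$, we conclude that
$$z^2=A^2-2G\ge A^2-F^2\ge A(A-F)\ge A(\bar w-F).\qedhere$$
\end{proof}

\end{document}
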